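# The Price of a Newton Step: Optimal Iteration–Measurement Trade-offs for Zeroth-Order Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Newton algorithms spend noisy function measurements on Hessian estimation in order to save iterations. We determine the rate of this exchange for non-convex objectives on $\mathbb R^d$ with Lipschitz gradient and Hessian, when $d\ge\epsilon^{-2}$. With a budget of $N$ measurements between $d^2\epsilon^{-9/2}$ and $d^3\epsilon^{-9/2}$, the optimal number of iterations for finding an $\epsilon$-stationary point, of first or second order, is $\min\{\epsilon^{-7/4},\ \epsilon^{-3/2}(d^3\epsilon^{-9/2}/N)^{1/14}\}$, up to logarithmic factors. The lower bound holds for all randomized algorithms, and a random direction Newton algorithm attains it. We also show that no fixed order of smoothness removes the factor $d^3$ from the cost of the $\epsilon^{-3/2}$ iteration count of cubic regularization.

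*Keywords:* Stochastic optimization, zeroth-order methods, Newton-based algorithms, Hessian estimation, lower bounds, Wishart matrices.

## 1 Introduction

In simulation-based design and reinforcement learning, the objective $F:\mathbb R^d\to\mathbb R$ is often accessible only through noisy measurements. An algorithm then has two costs. One is the total number $N$ of measurements. The other is the number $R$ of iterations, which governs the running time when the measurements within an iteration are taken in parallel.

Zeroth-order Newton algorithms aim to reduce the second cost. They go back to Fabian [2], and simultaneous perturbation versions form a Hessian estimate from a few measurements in any dimension [3, 4, 5]. Pachal, Prashanth, Bhatnagar and Achar [1] recently constructed random direction Hessian estimators with bias $O(\delta^k)$ from $2k+1$ measurements. Using these in the cubic-regularized Newton method [6], they obtain an approximate second-order stationary point (SOSP) in $O(\epsilon^{-3/2})$ iterations. By comparison, when the Hessian is Lipschitz, gradient methods need $\epsilon^{-7/4}$ iterations for a first-order stationary point (FOSP), even with exact gradients [7, 9, 10].

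A single Hessian estimate is cheap but very noisy, so many must be averaged. This raises the basic question about such methods: how many measurements must be paid for the iterations that are saved? We answer it for objectives with Lipschitz gradient and Hessian. Up to powers of $\log d$, the least number of iterations achievable with $N$ measurements is
$$
R^*(N)\asymp\min\Big\{\epsilon^{-7/4},\ \epsilon^{-3/2}\Big(\frac{d^3\epsilon^{-9/2}}{N}\Big)^{1/14}\Big\},\qquad d^2\epsilon^{-9/2}\le N\le d^3\epsilon^{-9/2}. \tag{1}
$$

Our contributions are as follows.

1. **Lower bound:** Any algorithm that finds an $\epsilon$-FOSP in $\ell\epsilon^{-3/2}$ iterations, with $1\le\ell\le\min\{c\epsilon^{-1/4},d^{1/14}\}$, needs $\Omega(d^3\epsilon^{-9/2}\ell^{-14}/\log d)$ measurements. The algorithm may be randomized, may measure anywhere, and need not estimate any derivative.
2. **Matching algorithm:** A Newton algorithm built on the three-measurement estimator of [1] attains this bound up to logarithms and returns an $\epsilon$-SOSP.
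3. **Higher-order smoothness:** For every fixed $k$, an iteration count of $O(\epsilon^{-3/2})$ requires $\Omega(d^3/(\epsilon\log d))$ measurements in high dimension, even with $k+2$ bounded derivatives.
4. **Wishart matrices under noisy measurements:** We show that the small eigenvalues of an $n\times n$ Wishart matrix obstruct an adaptive learner until it has taken nearly $n^3$ unit-noise linear measurements. The threshold loses no power of the condition number, which makes the exponent in (1) exact.

**Related work.** For our function class, Akhavan et al. [12] find an $\epsilon$-FOSP with $O(d^2\epsilon^{-5})$ measurements, taken two at a time. Iteration counts under noisy measurements have been studied for convex objectives [13, 14], where the lower bounds are at most logarithmic. Parallel exact derivative queries are studied in [15].

With exact derivatives, Hessians are reused in [16], and the trade-off between gradient and Hessian queries is studied in [17] and, with matching lower bounds, in [18]. These are the closest results in spirit. There, Hessian information arrives through a separate oracle. In our setting, every measurement reveals a little about the Hessian, and one batch may contain far more than $d^2$ measurements. We are not aware of an earlier lower bound relating iterations to noisy measurements for non-convex objectives.

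Our proofs use several known ideas. Chains of hidden directions come from [8], and chains of ill-conditioned quadratic problems from [9, 10, 11]. Wishart lower bounds for exact matrix–vector products appear in [19, 18]. They rely on the unexplored part of the matrix remaining Wishart, which fails after a noisy scalar measurement. We replace this property by integration by parts in the posterior, in the manner of the Stein–Haff identity [26]. For noisy linear measurements of a low-rank matrix, [20] proves a nearly logarithmic lower bound on the number of rounds. Our descent step adapts the online-to-non-convex conversion [21] and its optimistic versions [22, 23]. Our curvature search follows [24, 25].

**Organization.** Section 2 gives the setting and the estimation bounds. Section 3 presents the algorithm, and Section 4 the lower bound. All proofs are in Section 5, and Section 6 concludes.

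## 2 Setting and Random Direction Estimators

Norms of matrices and tensors are operator norms unless marked otherwise. The positive constants $c,C$ depend at most on $k$. Throughout, $\epsilon$ is sufficiently small and $d\ge\epsilon^{-2}$.

**Assumption 1.** For an integer $k\ge1$, the objective belongs to the class $\mathcal C_k$ of functions $F\in C^{k+2}(\mathbb R^d)$ with $F(0)-\inf F\le1$ and $\|\nabla^jF\|\le1$ everywhere for $2\le j\le k+2$.

**Assumption 2.** A measurement at $\theta$ returns $F(\theta)+\xi$, where the noise variables are independent standard Gaussians.

In each *iteration*, an algorithm chooses a batch of points from its past observations and private randomness, and measures them. It has at most $R$ iterations and $N$ measurements in total, and it may output any point $\hat\theta$.

**Definition 1.** An algorithm *finds an $\epsilon$-FOSP* on $\mathcal C_k$ if, for every $F\in\mathcal C_k$, we have $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability at least $2/3$. It *finds an $\epsilon$-SOSP* if this inequality and $\lambda_{\min}(\nabla^2F(\hat\theta))\ge-\sqrt\epsilon$ hold together with probability at least $2/3$.

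### 2.1 Estimation bounds

For the upper bound, let $F\in\mathcal C_1$ and set
$$
r=c_0\sqrt\epsilon,\qquad \sigma=r^{-3},\qquad f(x)=r^{-3}F(rx),\qquad G(x)=\mathbb E f(x+\Delta/\sqrt d),
$$
where $c_0$ is a small constant and $\Delta\sim\mathcal N(0,I_d)$. A measurement $y(x)$ of $f(x)$ has variance $\sigma^2$. Both $f$ and $G$ have second derivatives bounded by $1/r$ and third derivatives bounded by $1$. Taylor's formula gives
$$
\|\nabla G-\nabla f\|\le\tfrac12,\qquad \|\nabla^2G-\nabla^2f\|\le1,\qquad G(0)-\inf G\le2\sigma. \tag{2}
$$

We use the estimators of [1] with $k=1$:
$$
\widetilde g(x)=\Delta\,\frac{y(x+\delta\Delta)-y(x)}{\delta},\qquad
\widetilde{\mathcal H}(x)=\frac{\Delta\Delta^T-I}{2}\cdot\frac{y(x+2\delta\Delta)-2y(x+\delta\Delta)+y(x)}{\delta^2}.
$$
We have inserted the factor $\frac12$ because $\mathbb E[(\Delta\Delta^T-I)\Delta^TH\Delta]=2H$.

**Lemma 1.** Let $\|x\|\le4\sigma$.

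(a) For $0<v\le\sigma$, let $\hat g_v(x)$ be the average of $\lceil Cd^2\sigma^2/v\rceil$ independent copies of $\widetilde g(x)$ with $\delta=d^{-1/2}$. Then $\mathbb E\hat g_v(x)=\nabla G(x)$ and $\mathbb E\|\hat g_v(x)-\nabla G(x)\|^2\le v$.

(b) For $1\le\ell\le r^{-1/2}$, one batch of $O(d^3\sigma^2\ell^{-12}\log^2d)$ copies of $\widetilde{\mathcal H}(x)$ with $\delta=\ell^2d^{-1/2}$ yields a symmetric matrix $\bar{\mathcal H}$ such that $\|\bar{\mathcal H}-\nabla^2G(x)\|\le7\ell^2$ with probability at least $1-d^{-2}$.

*Proof.* See Section 5.1.

## 3 Zeroth-Order Newton Algorithm with a Coarse Hessian

The algorithm has an integer parameter $\ell$. Put $L=9\ell^2$ and $\mathcal B=\{s:\|s\|\le1/\ell\}$, and let $\tau$ be a large constant. Every call to $\hat g_v$ uses fresh measurements.

**Algorithm 1.** Start at $x_0=0$ and run $\lceil\sigma\rceil$ episodes of the following form.

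1. *Hessian estimation.* In the first episode, and then once every $\ell^2$ episodes, recompute $\bar{\mathcal H}$ at $x_0$.
2. *Descent.* Set $a_1=0$. For $j=1,\dots,\ell$, compute
$$
\begin{aligned}
g_j'&=\hat g_\ell(x_{j-1}+a_j/2),\\
s_j&\in\arg\min_{s\in\mathcal B}\Big\{\langle g_j',s\rangle+\tfrac14\langle\bar{\mathcal H}(s-a_j),s-a_j\rangle+\tfrac L2\|s-a_j\|^2\Big\},\\
g_j&=\hat g_\ell(x_{j-1}+s_j/2),\qquad a_{j+1}=\mathrm{Proj}_{\mathcal B}(a_j-g_j/L),\qquad x_j=x_{j-1}+s_j.
\end{aligned}
$$
Record $\bar x=\frac1\ell\sum_j(x_{j-1}+s_j/2)$.
3. *Curvature step.* Let $z=\mathrm{Search}(x_\ell)$ and $\hat q=\langle z,\hat g_1(x_\ell+z)-\hat g_1(x_\ell)\rangle$. If $\hat q<0$, start the next episode at $x_\ell\pm z$ with a random sign. Otherwise start it at $x_\ell$.

Output $r\bar x$ from a uniformly random episode.

**Search$(x)$.** If $\lambda_{\min}(\bar{\mathcal H})<-2L$, return a corresponding unit eigenvector. Otherwise, for a small constant $c_2$, put
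$$
P=\bar{\mathcal H}+3LI,\qquad J=\lceil12\ell\log d\rceil,\qquad \rho=c_2/\log d,\qquad v=\ell\rho^3.
$$
Let $z_{-1}=0$ and $P^{1/2}z_0\sim\mathcal N(0,d^{-2}I)$, and iterate
$$
z_{j+1}=2z_j-z_{j-1}-P^{-1}\big(\hat g_v(x+z_j)-\hat g_v(x)+2\tau z_j\big).
$$
Stop at the first $j\le J$ with $\|P^{1/2}z_j\|\ge\rho\sqrt L$ and return $z_j/\|z_j\|$. If there is no such $j$, return $0$.

**Lemma 2.** Let $4\le\tau\le L$, $\ell\le\lceil r^{-1/2}\rceil$, $\|x\|\le3\sigma$ and $H=\nabla^2G(x)$. Suppose that $\|\bar{\mathcal H}-H\|\le L$ and $\lambda_{\min}(H)\le-3\tau$. Then, with probability at least $1/3$, Search$(x)$ returns a unit vector $z$ with $z^THz\le-\tau$.

*Proof.* See Section 5.2.

**Theorem 1 (Convergence to an $\epsilon$-SOSP).** For $C\le\ell\le\epsilon^{-1/4}$, Algorithm 1 finds an $\epsilon$-SOSP on $\mathcal C_1$ with
$$
R=O(\ell\epsilon^{-3/2}\log d),\qquad N=O\big(\epsilon^{-9/2}(d^2\log^4d+d^3\ell^{-14}\log^2d)\big).
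$$
With $\bar{\mathcal H}=0$ and $\ell=\lceil r^{-1/2}\rceil$, it does so with $R=O(\epsilon^{-7/4}\log d)$ and $N=O(d^2\epsilon^{-9/2}\log^4d)$.

*Proof.* See Section 5.3.

**Remark 1.** The exponent is $14=4+8+2$. With $\ell$ iterations per episode, a Hessian error of order $\ell^2$ is tolerable, which saves a factor $\ell^4$. The perturbation can then be $\ell^2$ times larger, which saves $\ell^8$. Finally, each estimate remains valid for $\ell^2$ episodes.

## 4 Lower Bound

The main result shows that these three savings are all that any algorithm can obtain.

**Theorem 2 (Lower bound).** Let $k\ge1$, $T_\epsilon=\epsilon^{-(k+2)/(k+1)}$ and $1\le\ell\le\min\{c\,\epsilon^{-k/(2k+2)},d^{1/14}\}$. Every algorithm that finds an $\epsilon$-FOSP on $\mathcal C_k$ with $R\le\ell T_\epsilon$ has
$$
N\ \ge\ c\,\frac{d^3\,T_\epsilon^3}{\ell^{\,4+10/k}\log d}.
$$

*Proof.* See Section 5.6.

**Corollary 1.** On $\mathcal C_1$, for FOSPs and SOSPs alike, (1) holds up to powers of $\log d$ whenever $Cd^2\epsilon^{-9/2}\log^4d\le N\le c\,d^3\epsilon^{-9/2}/\log d$.

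*Proof.* Put $\mu=d^3\epsilon^{-9/2}/N\le d$. For the lower bound, apply Theorem 2 with $k=1$ and $\ell=c\min\{(\mu/\log d)^{1/14},\epsilon^{-1/4}\}$. For the upper bound, apply the first part of Theorem 1 with $\ell=\lceil C(\mu\log^2d)^{1/14}\rceil$ if this is at most $\epsilon^{-1/4}$, and the second part otherwise. ∎

**Remark 2.** On the budget $\widetilde O(d^2\epsilon^{-9/2})$ used by the Hessian-free algorithm, the optimal number of iterations is $\widetilde\Theta(\min\{\epsilon^{-7/4},d^{1/14}\epsilon^{-3/2}\})$. Hessian estimation therefore saves iterations at no extra cost precisely when $d\ll\epsilon^{-7/2}$. In higher dimension there is a jump: going below $c\epsilon^{-7/4}$ iterations already costs $\Omega(d^3/(\epsilon\log d))$ measurements.

**Remark 3.** The iteration count $O(\epsilon^{-3/2})$ of [1] costs $\Omega(d^3\epsilon^{-9/2}/\log d)$ measurements on $\mathcal C_1$. For general $k$ it corresponds to $\ell\asymp\epsilon^{-(k-1)/(2k+2)}$, and Theorem 2 gives $N=\Omega(d^3/(\epsilon\log d))$ once $d\ge\epsilon^{-7}$. Thus no estimator, whatever the order of its bias, removes the factor $d^3$.

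### 4.1 Noisy measurements of a Wishart matrix

Let $\ell\ge2$ divide $n$, and put $p=n/\ell$ and $\nu=p/2$. Let $A=B^TB/n$, where $B$ is an $(n+p+1)\times n$ standard Gaussian matrix. On the positive definite cone, the density of $A$ is proportional to $(\det A)^\nu e^{-n\operatorname{tr}A/2}$.

**Lemma 3.** Let $1\le m\le\ell\le n^{1/13}$, and let $g$ be a unit vector independent of $A$. With probability at least $1-C\exp(-cn^{1/13})$, we have $(16\ell^2)^{-1}I\preceq A\preceq9I$ and
$$
g^TA^{-1}g=\ell+O(1),\qquad \tfrac1n\operatorname{tr}A^{-1}=\ell+O(1),\qquad g^TA^{-2}g=\ell^3+O(\ell^2),\qquad g^T(A+m^{-2}I)^{-1}g\le4m.
$$
Moreover, $\|A\|$ and $\ell^{-2}\|A^{-1}\|$ are $O(1)$ in $L^q$ for $q=O(\log n)$.

*Proof.* See Section 5.4.

A deterministic *learner* proceeds in steps. In each step it uses its past observations to choose a bounded number of symmetric matrices $H_i$ and vectors $v$. It receives the *noisy measurements* $y_i=\langle H_i,A\rangle+\xi_i$, with independent $\xi_i\sim\mathcal N(0,1)$, and the *exact products* $Av$. After a fixed step $t_0\le n^2$, it is shown an independent, uniformly random unit vector $g$.

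**Proposition 1.** The following holds for every sufficiently small constant $\eta>0$ and all $1/\eta\le\ell\le n^{1/13}$. Suppose the learner always satisfies $\sum_i\|H_i\|_F^2\le\eta^3n^3/\log n$ and requests at most $\eta n$ exact products. Then any unit vector $x$ that it computes within $\eta\ell$ steps of seeing $g$ satisfies
$$
\mathbb P\big(|x^TA^{-1}g|>\ell^{3/2}/20\big)\le n^{-20}.
$$

*Proof.* See Section 5.5.

Since $\|A^{-1}g\|\approx\ell^{3/2}$, the learner cannot even find a vector well correlated with the solution of $Ax=g$, despite all its preparation. This allows one matrix to serve for many consecutive stages of a hard instance.

## 5 Proofs

### 5.1 Proof of Lemma 1

(a) Gaussian integration by parts gives the mean. Since $\|\nabla F(0)\|\le\sqrt2$, we have $\|\nabla f(x)\|\le Cr^{-4}$. As $d\ge r^{-2}$, Taylor's formula gives
$$
\mathbb E\|\widetilde g(x)\|^2\le C(d\|\nabla f(x)\|^2+d^2r^{-2}+d^2\sigma^2)\le Cd^2\sigma^2.
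$$

(b) Integrating by parts twice,
$$
\mathbb E\widetilde{\mathcal H}(x)=2\,\mathbb E\nabla^2f(x+2\delta\Delta)-\mathbb E\nabla^2f(x+\delta\Delta).
$$
This is within $5\ell^2$ of $\nabla^2f(x)$, and hence within $6\ell^2$ of $\nabla^2G(x)$.

The difference quotient in $\widetilde{\mathcal H}$ has a signal of size at most $\|\Delta\|^2/r$ and noise of standard deviation $\sqrt6\,\sigma d\ell^{-4}$. Since $1/r\le\sigma\ell^{-4}$, its $L^8$ norm is $O(y_0)$, where $y_0=\sigma d\ell^{-4}$.

For independent centered symmetric $d\times d$ matrices, [27] gives
$$
\mathbb E\Big\|\sum_iS_i\Big\|^2\le C\log d\,\Big\|\sum_i\mathbb ES_i^2\Big\|+C\log^2d\ \mathbb E\max_i\|S_i\|^2.
$$
For $b$ centered copies of $\widetilde{\mathcal H}$, we have $\|\mathbb ES_i^2\|\le Cdy_0^2$ and $\mathbb E\max_i\|S_i\|^2\le(b\,\mathbb E\|S_1\|^4)^{1/2}\le C\sqrt b\,d^2y_0^2$. So for $b\ge d^3$, their average has mean squared norm at most $Cy_0^2d\log d/b$.

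With $b=\lceil Cd^3\sigma^2\ell^{-12}\log d\rceil$, the average of the estimators is within $\ell^2/3$ of its mean with probability at least $0.9$. Form $O(\log d)$ such averages, and select one that is within $2\ell^2/3$ of a majority of them. With probability at least $1-d^{-2}$, such an average exists and is within $\ell^2$ of the mean. ∎

### 5.2 Proof of Lemma 2

If $\lambda_{\min}(\bar{\mathcal H})<-2L$, then $z^THz\le-L\le-\tau$. Otherwise $P\succeq LI$ and $H+2LI\preceq P\preceq H+4LI$. Hence $M=P^{-1/2}(H+2\tau I)P^{-1/2}$ satisfies $M\preceq I$ and $\lambda_{\min}(M)\le-\tau/(4L)\le-1/L$.

Let $\zeta_j=P^{1/2}z_j$. Define $U_{-1}=0$, $U_0=I$ and $U_{j+1}=(2I-M)U_j-U_{j-1}$. Then
$$
\zeta_j=U_j\zeta_0-\sum_{i<j}U_{j-1-i}e_i,\qquad e_i=P^{-1/2}\big(\hat g_v(x+z_i)-\hat g_v(x)-Hz_i\big). \tag{3}
$$
Before stopping, $\|z_i\|\le\rho$. So $e_i$ has conditional mean of norm at most $\rho^2/\sqrt L$ and conditional variance at most $2v/L$.

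*The returned direction has negative curvature.* Let $M_+$ be the positive part of $M$. On an eigenspace with eigenvalue $4\sin^2(\vartheta/2)\in(0,1]$, the operator $M_+^{1/2}U_j$ equals $\sin((j+1)\vartheta)/\cos(\vartheta/2)$. Write the sine as the imaginary part of an exponential. Then (3) bounds $\|M_+^{1/2}\zeta_j\|$ by $2\|\zeta_0\|+2\|\sum_{i<j}O_ie_i\|$, for fixed complex contractions $O_i$. Optional stopping gives, at the final index $j$,
$$
\mathbb E\|M_+^{1/2}\zeta_j\|\le2d^{-1/2}+2J\rho^2/\sqrt L+2\sqrt{2Jv/L}\le\rho/10
$$
when $c_2$ is small. Thus $\zeta_j^TM\zeta_j\le\rho^2$ with probability at least $0.9$. If the stopping threshold has also been reached, then
$$
z_j^T(H+2\tau I)z_j\le\rho^2\le z_j^TPz_j/L\le z_j^THz_j/L+4\|z_j\|^2.
$$
This implies $z_j^THz_j\le-\tau\|z_j\|^2$.

*The threshold is reached.* Let $w$ be a unit bottom eigenvector of $M$, and write $2-\lambda_{\min}(M)=2\cosh a$. Then $a\ge1/(4\ell)$ and $U_jw=\bar U_jw$, where $\bar U_j=\sinh((j+1)a)/\sinh a=\|U_j\|$. Also $\bar U_{j-1-i}\bar U_i\le\bar U_j/(2a)$.

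Couple the run with one started at $\zeta_0'=\zeta_0+\iota w$, where $\iota=1/(100d)$, using the same directions and noise. The laws of the two runs are within $0.01$ in total variation.

The noise cancels in $\hat g_v(x+z_i')-\hat g_v(x+z_i)$, and each summand has norm at most $\|\Delta\|^2\|z_i'-z_i\|/r$. So this difference has conditional variance at most $3r^4v\|z_i'-z_i\|^2$. While neither run has stopped, its conditional mean is within $\rho\|z_i'-z_i\|$ of $H(z_i'-z_i)$. By Chebyshev's inequality, outside an event of probability $3Jr^4v/\rho^2\le0.01$, we have
$$
\|e_i'-e_i\|\le2\rho\|\zeta_i'-\zeta_i\|/L
$$
at all such steps. Since $3J\rho/(2La)\le\frac12$, induction in (3) gives $\|\zeta_j'-\zeta_j-\iota\bar U_jw\|\le\iota\bar U_j/2$.

As $\iota\bar U_J/2\ge\iota d^3/2>2\rho\sqrt L$, one of the runs must reach the threshold. The original run therefore does so with probability at least $0.49$, and it succeeds with probability at least $0.39$. ∎

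### 5.3 Proof of Theorem 1

With probability at least $0.9$, all Hessian estimates satisfy Lemma 1(b). For the analysis, replace any failed estimate by the true Hessian of $G$. An episode moves the iterate by at most $2$, so $\|\bar{\mathcal H}-\nabla^2G\|\le L$ throughout each descent phase. This also holds in the variant with $\bar{\mathcal H}=0$.

Put $h_j=g_j'+\frac12\bar{\mathcal H}(s_j-a_j)$. For $w\in\mathcal B$, the first-order optimality conditions for $a_{j+1}$ and $s_j$ give
$$
\begin{aligned}
\langle g_j,a_{j+1}-w\rangle&\le\tfrac L2\big(\|a_j-w\|^2-\|a_{j+1}-w\|^2-\|a_{j+1}-a_j\|^2\big),\\
\langle h_j,s_j-a_{j+1}\rangle&\le\tfrac L2\big(\|a_{j+1}-a_j\|^2-\|a_{j+1}-s_j\|^2-\|s_j-a_j\|^2\big).
\end{aligned}
$$
Adding these and applying Young's inequality to $\langle g_j-h_j,s_j-a_{j+1}\rangle$, we obtain
$$
\langle g_j,s_j-w\rangle\le\tfrac L2\big(\|a_j-w\|^2-\|a_{j+1}-w\|^2\big)+\tfrac1{2L}\|g_j-h_j\|^2-\tfrac L2\|s_j-a_j\|^2.
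$$
Let $e_j,e_j'$ now denote the sampling errors of $g_j,g_j'$. Then $\|g_j-h_j\|\le\frac L2\|s_j-a_j\|+\|e_j\|+\|e_j'\|$. Summing over $j$ and optimizing over $w$,
$$
\sum_j\langle g_j,s_j\rangle\le-\Big\|\frac1\ell\sum_jg_j\Big\|+\frac92+\frac3{2L}\sum_j\big(\|e_j\|^2+\|e_j'\|^2\big).
$$

The last term has mean at most $1/3$. Also $\mathbb E\langle e_j,s_j\rangle=0$ and $\mathbb E\|\frac1\ell\sum_je_j\|\le1$. Since $\|\nabla^3G\|\le1$, the midpoint rule gives $G(x_j)-G(x_{j-1})\le\langle g_j-e_j,s_j\rangle+\ell^{-3}$, and Taylor's formula at $\bar x$ gives $\|\frac1\ell\sum_j(g_j-e_j)-\nabla G(\bar x)\|\le\frac12$. Therefore
$$
\mathbb E[G(x_\ell)-G(x_0)]\le7-\mathbb E\|\nabla G(\bar x)\|.
$$

For the curvature step, let $H=\nabla^2G(x_\ell)$ and $q=z^THz$. Then $\mathbb E|\hat q-q|\le3$ and $q\mathbf 1\{\hat q<0\}\le\min\{q,0\}+|\hat q-q|$. The random sign removes the linear Taylor term. By Lemma 2, this step changes $\mathbb EG$ by at most $2-\frac\tau6\mathbb P(\lambda_{\min}(H)\le-3\tau)$.

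Summing over the episodes and using (2), a uniformly random episode satisfies
$$
\mathbb E\|\nabla G(\bar x)\|+\tfrac\tau6\,\mathbb P(\lambda_{\min}(H)\le-3\tau)\le11.
$$
Take $\tau=660$. By Markov's inequality and (2), the unmodified algorithm has $\|\nabla f(\bar x)\|\le111$ and $\lambda_{\min}(\nabla^2f(\bar x))\ge-3\tau-2$ with probability at least $0.7$. For small $c_0$, the point $r\bar x$ is then an $\epsilon$-SOSP of $F$.

Each episode takes $O(\ell\log d)$ iterations and $O(d^2\sigma^2\log^4d)$ measurements for gradients. There are $O(\sigma/\ell^2)$ Hessian estimates. The claimed bounds follow since $\sigma\asymp\epsilon^{-3/2}$. ∎

### 5.4 Proof of Lemma 3

By [29], the singular values of $B$ lie in $\sqrt{n+p+1}\pm(\sqrt n+t)$ with probability at least $1-2e^{-t^2/2}$. Taking $t=p/(12\sqrt n)$ gives the spectral bounds. The $L^q$ bounds follow from this tail estimate and the fact that each diagonal entry of $A^{-1}$ is distributed as $n/\chi^2_{p+2}$.

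The inverse Wishart moments [30] are
$$
\mathbb EA^{-1}=\ell I,\qquad \mathbb EA^{-2}=\frac{n^2(n+p)}{(p+1)p(p-2)}I=(\ell^3+O(\ell^2))I.
$$
Let $A'$ be a principal submatrix obtained by deleting $j=\lceil n/m\rceil$ rows and columns. By interlacing,
$$
\mathbb E\operatorname{tr}(A+m^{-2}I)^{-1}\le jm^2+\mathbb E\operatorname{tr}A'^{-1}\le jm^2+\frac{n^2}{p+j}\le3nm.
$$
By rotation invariance, the last quadratic form in the lemma has mean at most $3m$.

On the spectral event, the resolvent identity shows that all four quantities are $C\ell^6/\sqrt n$-Lipschitz in $B$. Extend them to bounded Lipschitz functions of $B$, which changes their means by $o(1)$. Gaussian concentration bounds the probability of a deviation of $1/2$ by $2\exp(-cn/\ell^{12})$. ∎

### 5.5 Proof of Proposition 1

We write $Y\lesssim a$ if $Y\le Ca$ outside an event of probability $n^{-K}$. Here $K$ is as large a constant as we please, $C$ depends only on $K$, and $\eta$ is small in terms of $K$. Such bounds survive unions over polynomially many events. In this proof $m=\lceil\log n\rceil$, so $\|Y\|_{L^m}\le Ca$ implies $Y\lesssim a$.

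**Step 1: Revealing the heavily measured directions.** Let $Q_t=\sum H_i^2$, summed over steps $1,\dots,t$, and let $\vartheta=\eta^2n^2/\log n$. We define subspaces $W_t$ starting from $W_0=\{0\}$, and write $\Pi_t$ for the projection onto $W_t^\perp$.

To form $W_t$, add to $W_{t-1}$ the eigenvectors of $\Pi_{t-1}Q_t\Pi_{t-1}$ with eigenvalue above $\vartheta$, together with the vectors whose exact products are requested in step $t$. Each added eigenvector removes at least $\vartheta$ from the trace of the compressed matrix, and the total trace ever added is $\sum\|H_i\|_F^2$. Hence
$$
\Pi_tQ_t\Pi_t\preceq\vartheta I,\qquad \dim W_t\le2\eta n. \tag{4}
$$
Let $\mathcal F_t$ be generated by $AW_t$ and the observations through step $t$, including $g$ if $t\ge t_0$. Note that $W_{t+1}$ is $\mathcal F_t$-measurable.

Put $X_t=\Pi_t(\sum\xi_iH_i)\Pi_t$, summed over the same steps. Lieb's inequality states that $\mathbb E\operatorname{tr}e^{D+Y}\le\operatorname{tr}\exp(D+\log\mathbb Ee^Y)$ for fixed $D$ and random $Y$ (see [28]). It shows that $\operatorname{tr}\exp(s\sum\xi_iH_i-\frac{s^2}2\sum H_i^2)$ is a supermartingale for each real $s$. So with probability at least $1-ne^{-a}$,
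$$
s\sum\xi_iH_i\preceq\tfrac{s^2}2Q_t+aI.
$$
Compress by $\Pi_t$, use (4), and take $s=\pm\sqrt{2a/\vartheta}$. This gives $\mathbb P(\|X_t\|>\sqrt{2a\vartheta})\le2ne^{-a}$. Consequently $\|X_t\|$ is at most $C\eta n$ in $L^{4m}$.

**Step 2: The posterior.** Identify subspaces with orthonormal basis matrices, and put
$$
M_t=W_t(W_t^TAW_t)^{-1}W_t^T,\qquad Z_t=I-AM_t,\qquad S_t=A-AM_tA.
$$
The matrices $M_t$, $Z_t$ and $AM_tA$ are $\mathcal F_t$-measurable, and $Z_t$ maps into $W_t^\perp$. We view the Schur complement $S_t$ as an operator on $W_t^\perp$. With $V=W_{t+1}\cap W_t^\perp$, block inversion gives
$$
A^{-1}=M_t+Z_t^TS_t^{-1}Z_t,\qquad M_{t+1}-M_t=Z_t^TV(V^TS_tV)^{-1}V^TZ_t. \tag{5}
$$
We drop the subscript $t$ when it is fixed.

Every observation is a linear function of $A$ chosen from the past, observed either exactly or with Gaussian noise. By Bayes' rule and induction on $t$, the conditional density of $S$ given $\mathcal F_t$ is proportional to
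$$
\mathbf 1\{S\succ0\}\,(\det S)^\nu\exp\Big(-\tfrac n2\operatorname{tr}S-\tfrac12\sum_i(y_i-\langle H_i,AMA+S\rangle)^2\Big).
$$
Its logarithmic gradient is $\Sigma=\nu S^{-1}-\frac n2I+X$. Integration by parts gives
$$
\mathbb E\big[\operatorname{div}\mathcal V+\langle\Sigma,\mathcal V\rangle\mid\mathcal F_t\big]=0 \tag{6}
$$
for the three vector fields $\mathcal V(S)$ used below. There are no boundary terms: the fields grow at most like $(\|S\|+\|S^{-1}\|)^{O(m)}$, whereas $\nu\gg m$.

**Step 3: The unexplored block still has a large inverse.** Let $w,z\in W_t^\perp$ be $\mathcal F_t$-measurable unit vectors. Put $E=\frac12(wz^T+zw^T)$ and $a=w^T\Sigma z$. By (4),
$$
-\partial_Ea=\nu\operatorname{tr}(S^{-1}ES^{-1}E)+\sum_i(w^TH_iz)^2\le\nu\|A^{-1}\|^2+\vartheta.
$$
Applying (6) to $a^{2m-1}E$ gives $\mathbb Ea^{2m}=(2m-1)\mathbb E[a^{2m-2}(-\partial_Ea)]$. By Hölder's inequality and Lemma 3,
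$$
\|a\|_{L^{2m}}^2\le Cm(\nu\ell^4+\vartheta)\le C\eta^2n^2.
$$
Recall that $\|X\|\lesssim\eta n$ and $n/(2\nu)=\ell$. For measurable vectors of any length, we obtain
$$
|w^TS^{-1}z-\ell\,w^Tz|\lesssim\eta\ell\,\|w\|\|z\|. \tag{7}
$$

By (5) and (7), $\ell\|Zy\|^2\lesssim y^TA^{-1}y$ for each $\mathcal F_t$-measurable $y$. Take $y$ to be a top right singular vector of $Z$, and then take $y=g$. Lemma 3 gives
$$
\|Z_t\|^2\lesssim\ell\quad\text{for all }t,\qquad \|Z_tg\|^2\lesssim1\quad\text{for }t\ge t_0. \tag{8}
$$

**Step 4: Each step makes little progress.** Let $u\in V$ be an $\mathcal F_t$-measurable unit vector. Put
$$
q=u^TV(V^TSV)^{-1}V^Tu,\qquad w=SV(V^TSV)^{-1}V^Tu,\qquad \mathcal V=uw^T+wu^T.
$$
Then $u^Tw=1$, $u^TS^{-1}w=q$ and $\|w\|^2\le\|A\|q$.

Use blocks for $W_t^\perp=V\oplus W_{t+1}^\perp$. The blocks of $\mathcal V$ are $\mathcal V_{11}=2uu^T$, $\mathcal V_{21}=S_{21}S_{11}^{-1}uu^T$ and $\mathcal V_{22}=0$. Hence $\operatorname{div}\mathcal V=(n-\dim W_{t+1})q$ and $\partial_{\mathcal V}q=-2q^2$. Also $\langle\Sigma,\mathcal V\rangle=2\nu q-n+2u^TXw$.

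Applying (6) to $q^{m-1}\mathcal V$, and using $\nu\ge m$ and (4),
$$
\tfrac n2\,\mathbb Eq^m\le n\,\mathbb Eq^{m-1}+2\,\mathbb E\big[\|X\|\|A\|^{1/2}q^{m-1/2}\big].
$$
Hölder's inequality gives $\|q\|_{L^m}\le2+C\eta\|q\|_{L^m}^{1/2}$, so $q\lesssim1$.

Apply this to a basis of $V$, and to the direction of $VV^TZ_tg$. By (5) and (8),
$$
\operatorname{tr}(M_{t+1}-M_t)\lesssim\ell\dim V,\qquad g^T(M_{t+1}-M_t)g\lesssim1\quad(t\ge t_0).
$$
Summing the first bound gives $\operatorname{tr}M_t\lesssim\eta n\ell$ for all $t$. Since $g$ is independent of $M_{t_0}$ and $\|M_{t_0}\|\le\|A^{-1}\|\lesssim\ell^2$, concentration on the sphere gives $g^TM_{t_0}g\lesssim\eta\ell$.

Fix $t=t_0+\lfloor\eta\ell\rfloor$ from now on. Summing the second bound, we conclude that
$$
\operatorname{tr}M\lesssim\eta n\ell,\qquad g^TMg\lesssim\eta\ell,\qquad \|Mg\|^2\le\|M\|\,g^TMg\lesssim\eta\ell^3. \tag{9}
$$

**Step 5: The predictable part of the solution is small.** Let $z=Zg$ and $Y=Z^TS^{-1}z=A^{-1}g-Mg$. Let $w_j$ be the columns of $Z$, and put $E_j=\frac12(w_jz^T+zw_j^T)$. Then
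$$
\partial_{E_j}Y_j=-\tfrac12\big[(w_j^TS^{-1}w_j)(z^TS^{-1}z)+Y_j^2\big].
$$
Apply (6) to $\frac2n\sum_jY_jE_j$. This gives $\mathbb E[D\mid\mathcal F_t]=0$, where
$$
D=\Big(\frac1\ell-\frac1n\Big)\|Y\|^2-\frac{\operatorname{tr}(A^{-1}-M)}n\,g^T(A^{-1}-M)g-\langle Y,Z^Tz\rangle+\frac2n\langle Y,Z^TXz\rangle.
$$

Outside an event of probability $n^{-K}$, we can bound the four terms as follows.

- By Lemma 3 and (9), the first is at most $\ell^2(1+C\sqrt\eta)$.
- By the same bounds, the second is at most $-\ell^2(1-C\eta)$.
- By (7) with $w=ZZ^Tz$, and by (8), the third is at most $-\ell\|Z^Tz\|^2+C\eta\ell^2$.
- By (8) and Step 1, the fourth is at most $C\eta\ell^2$.

The leading terms cancel, leaving $D\le C\sqrt\eta\,\ell^2-\ell\|Z^Tz\|^2$.

The event $\mathcal E=\{\|Z^Tz\|^2>(C+1)\sqrt\eta\,\ell\}$ belongs to $\mathcal F_t$. By Lemma 3 and Step 1, $\|D\|_{L^2}\le n^{C_0}$ for an absolute constant $C_0$. Thus
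$$
0=\mathbb E[D\mathbf 1_{\mathcal E}]\le-\mathbb P(\mathcal E)+n^{-K}+n^{C_0-K/2}.
$$
Therefore $\|Z^Tz\|^2\lesssim\sqrt\eta\,\ell$.

**Step 6: Conclusion.** The vector $x$ is $\mathcal F_t$-measurable, and $x^TA^{-1}g=x^TMg+(Zx)^TS^{-1}z$. By (7)–(9) and Step 5,
$$
|x^TA^{-1}g|\lesssim\|Mg\|+\ell\|Z^Tz\|+\eta\ell\|Z\|\|z\|\lesssim\eta^{1/4}\ell^{3/2}.
$$
Taking $\eta$ small finishes the proof. ∎

### 5.6 Proof of Theorem 2

The hard function has a clock $s\in\mathbb R$, a work vector $x\in\mathbb R^n$ and a memory $y\in\mathbb R^n$. The clock can pass stage $i$ only when a hidden memory bit is switched on. At a hard stage, switching it on requires solving a linear system in $x$. The matrix of this system is replaced as the clock advances, so all matrices can have dimension $n\asymp d$.

Fix $\eta\le1/50$ as in Proposition 1. Let $\ell_0$ denote the parameter in the theorem, and set $\ell=\lceil C\ell_0\rceil$ with $C$ large. Let $h=\lceil\ell^{2/k}\rceil$, and let $m$ be an odd integer in $[\eta\ell/4,\eta\ell/2]$. Choose a multiple $n$ of $\ell$ with $d/3\le n\le(d-1)/2$, and ignore the unused coordinates. Then $\ell\le n^{1/13}$.

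There are $T=3hE$ stages, where $E$ is chosen in Step 4 so that $T\le\epsilon^{-3/2}$. They are divided into $E$ *epochs* of $3h$ consecutive stages. The middle $h$ stages of each epoch are *hard*, and the others are *easy*. Draw independently:

- a Wishart matrix $A_e$ for each epoch $e$;
- a uniform unit vector $g_i$ for each hard stage $i$;
- a uniform orthonormal system $w_1,\dots,w_T$ in $\mathbb R^n$.

Call the draw *good* if the conclusions of Lemma 3 hold for every hard stage and its matrix. This has probability $1-o(1)$. Steps 1–4 concern good draws.

**Step 1: The linear systems.** Define a polynomial of degree less than $m$ by $P(9\sin^2\vartheta)=\sin(m\vartheta)/(m\sin\vartheta)$. This is the average of $\cos(2j\vartheta)$ over $|j|<m/2$. For $0\le\lambda\le9$, it follows that
$$
P(\lambda)^2\le\frac{10}{1+m^2\lambda},\qquad |1-P(\lambda)|\le m\sqrt\lambda.
$$
For a hard stage $i$ with matrix $A$, put
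$$
b_i=\sqrt\ell\,P(A)g_i,\qquad u_i^0=\ell^{-3/2}A^{-1}g_i,\qquad u_i=\big(I-(I-A/9)^{\ell^3}\big)u_i^0.
$$
Then $u_i$ is a polynomial in $A$ of degree less than $\ell^3$ applied to $g_i$. Also $(\ell^2A)^{-1}b_i=P(A)u_i^0$. By Lemma 3, with $B_0=\sqrt{160/\eta}$,
$$
\|b_i\|\le B_0,\qquad \max\big\{\big|\|u_i^0\|-1\big|,\ \|u_i-u_i^0\|,\ \|(\ell^2A)^{-1}b_i-u_i^0\|\big\}\le\tfrac1{50}. \tag{10}
$$
Thus the filter $P$ makes the right-hand side bounded while barely changing the solution.

**Step 2: The function.** Fix smooth functions with the following properties.

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. Put $\chi(x)=1-\psi(\|x\|^2-1)$.
- $\pi(0)=0$ and $0\le\pi'\le1$, with $\pi'=1$ on $[-1,1]$ and $\pi'=0$ outside $[-2,2]$. Put $\phi(t)=2B_0\pi(t/(2B_0))$.
- $\Lambda(0)=0$ and $-1\le\Lambda'\le0$, with $\Lambda'=0$ on $[-\frac12,\frac12]\cup[5,\infty)$ and $\Lambda'=-1$ on $(-\infty,-1]\cup[1,4]$.
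- $0\le\beta\le1$, with $\beta=1$ on $[0,1]$ and $\beta=0$ outside $[-1,2]$. Put $\beta_i(s)=\beta(s-3i)$.

Choose smooth cutoffs $\widetilde\omega_e(s)\in[0,1]$ with disjoint supports and $j$-th derivatives $O(h^{-j})$, such that $\widetilde\omega_e=1$ on the support of $\beta_i$ for every hard stage $i$ of epoch $e$. Put $\omega_e=1-(1-\widetilde\omega_e)^k$. Then $|\omega_e'|\le C(1-\omega_e)^{1-1/k}/h$.

With $\varrho=20\sqrt T$, define the memory coordinates and bits by
$$
y_i=\chi(y/\varrho)\langle w_i,y\rangle,\qquad o_i=\psi(y_i-2),\qquad o_0=1,\qquad o_{T+1}=0.
$$
For a hard stage, define the gate $\Gamma_i(x)=\psi(4\langle u_i,x\rangle-1)\chi(x/2)$. For an easy stage, set $\Gamma_i\equiv1$ and $b_i=0$. Let
$$
\begin{aligned}
Q&=\frac{\ell^2}2\Big(9\|x\|^2-\chi(x/h)\sum_e\omega_e(s)\,x^T(9I-A_e)x\Big),\\
\Theta&=\int_0^s(2\psi(t-3)-1)\,dt-2\sum_{j=1}^To_j\int_0^s\big(\psi(t-3j)-\psi(t-3j-3)\big)\,dt,\\
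f_0&=Q+K_1\Theta+\sum_{i=1}^T\Big[K_2\Lambda(y_i)-o_{i+1}\pi(y_i)-\beta_i(s)\,o_{i-1}\big(\phi(\langle b_i,x\rangle)+\gamma\Gamma_i(x)\pi(y_i)\big)\Big],\\
f&=f_0+K_3\big(1-\chi(2y/\varrho)\big)\|y\|^2.
\end{aligned}
$$
Here $\gamma$ is a small constant, and $K_1\ll K_2\ll K_3$ are large constants. None depends on $\ell$ or $T$. We have $f(0)=0$ and $f\ge-CT$.

For $2\le j\le k+2$, we claim that
$$
\|\nabla^jf\|\le Ch^{k+2-j}. \tag{11}
$$
The term $Q$ contributes $O(\ell^2h^{2-j})$. Regard the rest of $f_0$ as a function of $(s,x,y_1,\dots,y_T)$. Each summand has bounded derivatives and involves at most two consecutive $y_i$. At any point, only $O(1)$ summands vary with $(s,x)$. So this part has gradient $O(\sqrt T)$ and higher derivatives $O(1)$. The $j$-th derivative of $y\mapsto\chi(y/\varrho)y$ is $O(\varrho^{1-j})$, and the last term of $f$ has bounded derivatives of orders $j\ge2$. The chain rule gives (11).

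**Step 3: If $\|\nabla f\|\le\gamma/4$, then $y_T>4$.** Write $\partial_if_0$ for the partial derivative with respect to $y_i$.

*The confinement is negligible.* Since $\|\nabla_yf_0\|\le CK_2\sqrt T$, a large $K_3$ forces $\|y\|<\varrho$. Thus $\nabla_yf=\sum_i(\partial_if_0)w_i+\alpha y$, where $\alpha\ge0$, and $\alpha=0$ unless $\|y\|\ge10\sqrt T$.

Suppose $\alpha>0$. Remove from $y$ the components $y_iw_i$ with $|y_i|\le5$, and call the result $y'$. Then $\|y'\|\ge\|y\|/2$. Since $y_i\partial_if_0\ge0$ for $|y_i|>5$, we have $\langle y',\nabla_yf\rangle\ge\alpha\|y'\|^2$. So $\alpha\|y\|\le\gamma/2$ in all cases, and $|\partial_if_0|<\gamma$ for every $i$.

*The bits that are on form an initial segment.* We have
$$
\partial_if_0=K_2\Lambda'(y_i)-\pi'(y_i)\big(o_{i+1}+\gamma\beta_io_{i-1}\Gamma_i\big)+\psi'(y_i-2)\,O(K_1).
$$
For large $K_2$, this is at most $-1$ when $y_i\in(-\infty,-1]\cup[1,4]$. So each bit is either *off*, with $|y_i|<1$ and $o_i=0$, or *on*, with $y_i>4$ and $o_i=1$. If bit $i$ is off, then
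$$
o_{i+1}+\gamma\beta_i(s)\,o_{i-1}\Gamma_i(x)<\gamma, \tag{12}
$$
so the next bit is off too. Suppose for contradiction that some bit is off, and let $i$ be the first. Then $o_j=\mathbf 1\{j<i\}$ and $\partial_s\Theta=2\psi(s-3i)-1$.

*The clock is at stage $i$.* Since $A_e\preceq9I$ and $\chi$ is radially nonincreasing, $\langle x,\nabla_xQ\rangle\ge2Q\ge\|x\|^2/16$. At most one $\beta_j(s)$ is nonzero, so $\|x\|\le16(B_0+1)<h$.

If $\omega_e'(s)\ne0$, no hard stage is active, and $\nabla_xf=\nabla_xQ$. With $a=\ell^2(1-\omega_e(s))$, we then have $2Q\ge(1+a)\|x\|^2/16$. This gives $\|x\|\le16/(1+a)$ and
$$
|\partial_sQ|\le C\ell^2|\omega_e'|\,\|x\|^2\le Ca^{1-1/k}(1+a)^{-2}\le C.
$$
So in all cases $|\partial_sf-K_1\partial_s\Theta|\le C$, with $C$ independent of $K_1$. A large $K_1$ forces $3i<s<3i+1$. Hence $\beta_i(s)=1$, and (12) gives $\Gamma_i(x)<1$. In particular, stage $i$ is hard.

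*The gate is open.* With $A$ the matrix of this stage,
$$
\nabla_xf=\ell^2Ax-\phi'(\langle b_i,x\rangle)b_i+O(\gamma).
$$
Since $\ell^2A\succeq I/16$, for small $\gamma$ the vector $x$ is within $0.1$ of $\phi'(\langle b_i,x\rangle)(\ell^2A)^{-1}b_i$. By (10), $\|x\|\le2$, so $\phi'(\langle b_i,x\rangle)=1$. Using (10) again, $\langle u_i,x\rangle\ge\frac12$. Thus $\Gamma_i(x)=1$, a contradiction.

**Step 4: Scaling.** Put $F(\theta)=c_1r^{k+2}f(\theta/r)$, where $c_1$ is small and $r$ is now defined by $c_1r^{k+1}\gamma/4=\epsilon$. Take $E=\lfloor r^{-k-2}/(3h)\rfloor$. The assumed bound on $\ell_0$ ensures $h\le1/r$, so (11) gives $F\in\mathcal C_k$. By Step 3, $\|\nabla F\|\le\epsilon$ implies $y_T>4$.

Through $Q$, a measurement depends on at most one matrix $A_e$. It does so through a term $\langle H,A_e\rangle$ with $\|H\|_F\le r^{k+2}\ell^2h^2$. Put
$$
N_1=\frac{\eta^3n^3}{r^{2k+4}\ell^4h^4\log n}.
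$$
We have $mEh/2\ge\ell_0T_\epsilon$ and $EN_1/2\ge c\,d^3T_\epsilon^3\ell_0^{-4-10/k}/\log d$. It remains to show that every algorithm with
$$
R\le mEh/2,\qquad N\le EN_1/2 \tag{13}
$$
fails. Fix its private randomness.

**Step 5: An idealized run.** We no longer condition on the draw being good. Let $f^{(i)}$ be $f$ with $y_j$ replaced by $0$ for all $j\ge i$. It does not involve $w_j$ or $u_j$ for $j\ge i$, nor $b_j$ for $j>i$. Moreover, $f=f^{(i)}$ at any point where
$$
|y_j|\le\tfrac12\ \text{ for all }j\ge i,\qquad\text{and}\qquad\Gamma_i(x)=0. \tag{14}
$$

Call epoch $e$ *exhausted* once more than $N_1$ of the points chosen so far have $\omega_e(s)\ne0$. The idealized run keeps a pointer $i$, initially at the first hard stage. The pointer is updated after each batch is chosen and before it is answered. If it has already served $m$ iterations, or its epoch is exhausted, it moves to the next hard stage in a non-exhausted epoch. The batch is then answered using $f^{(i)}$ in place of $f$.

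By (13), at least $Eh/2$ hard stages lie in epochs that are never exhausted. Passing each of them takes $m$ iterations, so the pointer never runs out of stages.

We claim that, with probability $1-o(1)$, every measured point satisfies (14) and the output has $|y_T|\le\frac12$.

First fix $j$. While the pointer is at most $j$, the run depends on the orthonormal system only through $w_1,\dots,w_{j-1}$. Since $\|\chi(y/\varrho)y\|\le2\varrho$, each point chosen in that period has $|y_j|>\frac12$ with probability at most $2e^{-cn/T}\le2e^{-cn^{1/4}}$. This also covers the output, with $j=T$.

Next fix a hard stage $i$ in epoch $e$, and condition on the entire draw except $A_e$ and $g_i$. Consider the run until the pointer passes $i$ or epoch $e$ is exhausted. A learner for $A_e$ can simulate it as follows.

- Each iteration is one step of noisy measurements. These satisfy the budget of Proposition 1 by the definition of $N_1$.
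- The vectors $b_j,u_j$ for earlier stages of epoch $e$, together with $b_i$, require at most $h\ell^3\le\eta n$ exact products.
- The vector $g_i$ is first needed when the pointer reaches $i$. By inserting empty steps, the learner arranges that this happens at $t_0=n^2$.
- It then computes $b_i$ in at most $m$ steps and simulates at most $m$ further iterations.

Every point measured while the pointer is at $i$ is therefore computed within $2m\le\eta\ell$ steps of seeing $g_i$. By Proposition 1, each such point satisfies $|\langle u_i^0,x\rangle|\le\|x\|/20$, except with probability $n^{-20}$. For a good draw, (10) then gives $\Gamma_i(x)=0$, because either $\|x\|\ge3$ or $\langle u_i,x\rangle<\frac14$.

There are at most $d$ stages and $d^6$ measurements, so a union bound proves the claim.

On the event of the claim, induction on the iterations shows that the idealized run coincides with the true run driven by the same noise. Its output then has $\|\nabla F(\hat\theta)\|>\epsilon$. Averaging over the private randomness and the draw, there is a good draw on which the algorithm fails with probability greater than $1/2$. ∎

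## 6 Conclusions

For non-convex objectives with Lipschitz gradient and Hessian in dimension $d\ge\epsilon^{-2}$, we determined up to logarithms how many noisy measurements are needed for each iteration count between those of cubic regularization and accelerated gradient descent. The three-measurement random direction Hessian estimator attains the optimal trade-off when it is used with a large perturbation and refreshed rarely.

For $k\ge2$, Theorem 2 shows that the factor $d^3$ persists, but we have not proved a matching upper bound in $\epsilon$ and $\ell$. Finding the exact curve in that case, where the generalized estimators of [1] are the natural tool, remains open. So does the trade-off in dimensions below $\epsilon^{-2}$.
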